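# When PU Learning Meets Optimistic Rates: A Log-Free Generalization Bound for Deep Dual-Head Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization guarantee for the Positive-Unlabeled (PU) classifier PUFE does not improve when training succeeds. For depth $l$, norm budget $K$ and sample size $n$, it has order $K\sqrt{l/n}$ whatever the training loss $\hat L$. Under the same bounded-loss assumption, we prove a uniform bound of order $K\sqrt{\hat L/n}+K^2/n$ for monotone activations, and we give a matching lower bound at every depth. The standard optimistic rate for smooth losses would multiply $K^2$ by $\log^3 n$. We remove that factor for logistic-type losses over any class whose Gaussian complexity is $O(K/\sqrt n)$. Without a fixed bound on the loss, a factor $\log\log n$ remains. We show that general classes require it, up to a factor $\log\log\log n$.

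## 1. Introduction

Generalized zero-shot learning asks a model to recognize both seen and unseen categories after training on the seen ones only. Tang, Pu and Tian (2026) treat the separation of the two groups as a PU problem. Their method, PUFE, fits a propensity network and a posterior network to $n$ positive and $m$ unlabeled points. Their main theorem bounds the generalization gap by a quantity of order $K\sqrt l\,(n^{-1/2}+m^{-1/2})$, where $K$ is the input radius times a product of Frobenius norms.

That analysis charges every point the largest possible slope of the loss, although the loss is almost flat at points that are fitted well. Optimistic rates (Srebro et al., 2010) exploit this flatness. They pass through covering numbers and chaining, however, and lose a factor $\log^3 n$.

The PUFE losses have more structure than smoothness: they are Lipschitz, and so are their logarithms. Suppose a predictor has small loss, and lower a threshold on its score. The number of points above the threshold then obeys an exponential bound. Meanwhile, the number of points that the class can shatter decreases quadratically in the gap between two thresholds. Hence the badly fitted points can be located in stages whose costs form a geometric series. Once they are located, contraction applies to them alone.

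The table compares the bounds for one sample. The loss bound and the confidence level are fixed, and the activation is monotone.

| Analysis | Order of the gap |
|---|---|
| Tang et al. (2026) | $K\sqrt{l/n}$ |
| Srebro et al. (2010) with Golowich et al. (2018) | $K\sqrt{\hat L\,l\log^3 n/n}+K^2l\log^3 n/n$ |
| Theorem 4.1 | $K\sqrt{\hat L/n}+K^2/n$ |

This paper makes three contributions.

(1) We bound the gap of the full PUFE objective, regularizers included, in terms of the losses observed in training (Theorem 4.1).

(2) We obtain this from a uniform inequality for logistic-type losses over arbitrary classes. It needs neither convexity nor a particular learning algorithm (Theorem 4.2).

(3) We prove that the rate is optimal for networks with bounded losses, and that the remaining factor for large losses is nearly optimal for general classes (Theorems 4.3 and 4.4).

## 2. Related Work

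### 2.1. Generalization Theory

**Norm-based Bounds.** Neyshabur et al. (2015) analyze norm-bounded networks by normalizing their units and peeling off layers. Golowich et al. (2018) reduce the depth factor to $\sqrt l$, and remove it at the price of a slower rate. Sellke (2023) improves it under additional operator-norm constraints. None of these bounds depends on the training loss.

**Optimistic Rates.** The closest result is Theorem 1 of Srebro et al. (2010). Reeve and Kabán (2020) extend it to several outputs with the same logarithmic power. Nakakita (2024) avoids logarithms for linear logistic regression at the rate $n^{-1/2}$. Larsen and Schalburg (2025) prove tight margin bounds for halfspaces. Like us, they pay for a coarse discretization and treat the remainder by contraction, but their discretization relies on linearity. Our localization step follows Bartlett et al. (2005). The inequality $|\ell'|\le\ell$ for the logistic loss is a familiar tool in optimization (e.g., Ji & Telgarsky, 2019).

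**Shattering Methods.** Lemma A.1 combines the counting of shattered sets due to Pajor (1985) with the square-root splitting of Mendelson and Vershynin (2003) and Rudelson and Vershynin (2006). A weighted counting argument also yields Haussler-type packing bounds in *Shattering, Stars, and Thresholds* (2026). Our addition is to nest such bounds across thresholds and apply them to the law of a Gaussian maximizer, which replaces the entropy integral.

### 2.2. Positive-Unlabeled Learning

Niu et al. (2016) bound the estimation error of unbiased PU risks. Gong et al. (2021) and Rejchel et al. (2024) study joint estimation of the propensity and the posterior. Coudray et al. (2022) bound the excess classification risk under instance-dependent labeling. Our subject is the uniform deviation of the regularized likelihood of Tang et al. (2026).

## 3. The Loss-Adaptive Framework

Throughout, $C$ and the symbol $\lesssim$ refer to absolute constants, which we do not optimize.

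### 3.1. Dual-Head PU Classifier

The samples $S_P$ and $S_U$ consist of $n$ and $m$ i.i.d. points from distributions $\mathcal D_P$ and $\mathcal D_U$ on $\{\|s\|_2\le B\}$. For $k=1,2$, the head $f_k$ is a scalar network
$$f_k(s)=W_l\,\phi(W_{l-1}\cdots\phi(W_1s)),\qquad \|W_i\|_F\le M_{f_k}^{(i)},$$
with its own weights and arbitrary widths. The activation $\phi$ is element-wise, 1-Lipschitz and positive-homogeneous. Put $M_k=\prod_iM_{f_k}^{(i)}$ and
$$K=\begin{cases}1+B(M_1+M_2)&\text{if $\phi$ is monotone (ReLU, LeakyReLU)},\\ 1+\sqrt l\,B(M_1+M_2)&\text{otherwise.}\end{cases}$$

With $\sigma_k=1/(1+e^{-f_k})$, the losses are
$$l_p=-\log(\sigma_1\sigma_2),\qquad l_u=-\log(1-\sigma_1\sigma_2),\qquad l_{\rm coord}=(\sigma_1-\sigma_2)^2 .$$
Let $\alpha=m/(n+m)$. The PUFE risk is
$$\begin{aligned}R_{\rm total}={}&\mathbb E_Pl_p+\mathbb E_Ul_u+\lambda_{\rm coord}\big[(1-\alpha)\mathbb E_Pl_{\rm coord}+\alpha\,\mathbb E_Ul_{\rm coord}\big]\\&+\lambda_{\rm geo}\big[\mathbb E_U\sigma_2-\mathbb E_P\sigma_2+\lambda_{\rm com}\mathrm{Var}_P\,\sigma_2\big],\end{aligned}$$
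and $\hat R_{\rm total}$ is the same expression under the empirical distributions.

For $A\ge1$, a pair $(f_1,f_2)$ is *$A$-bounded* if $l_p\le A$ on the support of $\mathcal D_P$ and $l_u\le A$ on the support of $\mathcal D_U$. Since $|f_k|\le BM_k$, every pair is $(K+1)$-bounded.

### 3.2. Loss-Adaptive Complexity

Let $x=\log(2/\delta)$. For a sample size $N$ and a loss level $u\ge0$, define
$$d_N(u)=\frac{K^2\min\{1+u,\log(eN)\}}{(1+u)^2},\qquad D_N(u)=d_N(u)+x,$$
$$\kappa_N=1+\log\min\{1+A,\log(eN)\},\qquad \varepsilon_N=\frac{\kappa_NK^2+Ax}{N}.$$
The function $D_N$ is nonincreasing, and integration gives $\int_0^AD_N\le N\varepsilon_N$.

For a sample $S$ of size $N$ with empirical distribution $\hat P_S$, and a function $g\ge0$, set
$$\Delta_S(g)=\min\left\{\frac{K+A\sqrt x}{\sqrt N},\ \int_0^\infty\sqrt{\frac{\hat P_S(g>u)\,D_N(u)}{N}}\,du+\varepsilon_N\right\}.\tag{1}$$
A change of variables and the Cauchy–Schwarz inequality give, respectively,
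$$g\le cg',\ c\ge1\ \Longrightarrow\ \Delta_S(g)\le c\,\Delta_S(g'),\tag{2}$$
$$g\le 3A\ \Longrightarrow\ \Delta_S(g)\le\sqrt{3\varepsilon_N\hat P_Sg}+\varepsilon_N.\tag{3}$$

## 4. Theoretical Analysis

### 4.1. Generalization Bound for PU Learning

Let $g_P=l_p$ and $g_U=l_u+\sigma_2+\alpha\,l_{\rm coord}$. Write $\hat L_P$ and $\hat L_U$ for their averages over $S_P$ and $S_U$, and put $\bar\lambda=1+\lambda_{\rm coord}+\lambda_{\rm geo}(1+\lambda_{\rm com})$.

**Theorem 4.1** (Generalization Bound). *Let $A\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $A$-bounded pair satisfies*
$$|R_{\rm total}-\hat R_{\rm total}|\lesssim\bar\lambda\,\big[\Delta_{S_P}(g_P)+\Delta_{S_U}(g_U)\big].\tag{4}$$
*In particular,*
$$|R_{\rm total}-\hat R_{\rm total}|\lesssim\bar\lambda\Big[\sqrt{\hat L_P\,\varepsilon_n}+\varepsilon_n+\sqrt{\hat L_U\,\varepsilon_m}+\varepsilon_m\Big].\tag{5}$$

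The proof is in Appendix B. For fixed trade-off weights, the first branch of (1) shows that (4) never exceeds a constant multiple of the bound of Tang et al. For fixed $A$, (5) has no logarithm of $n$ or $m$. Moreover,
$$\hat L_P+\hat L_U\le\frac{\hat R_{\rm total}+\lambda_{\rm geo}}{\min\{1,\lambda_{\rm coord},\lambda_{\rm geo}\}},$$
so the training objective controls its own generalization gap.

The form (4) can be much smaller than (5). If $l_p\le\theta$ on $S_P$, then $\Delta_{S_P}(g_P)\le\theta\sqrt{(K^2+x)/n}+\varepsilon_n$, with $\theta$ in place of $\sqrt\theta$.

The size of the gain depends on the data. If $\mathcal D_U$ contains $\mathcal D_P$ with mixture weight $\pi$, then $l_p+l_u\ge\log4$ forces $\mathbb E_Pl_p+\mathbb E_Ul_u\ge\pi\log4$. Adaptation to the loss therefore matters most when positives are rare in the unlabeled pool.

### 4.2. Guarantee for General Classes

Define the increasing bijection $\Theta:(0,\infty)\to\mathbb R$ by $\Theta(y)=\log y$ for $y\le1$ and $\Theta(y)=y-1$ for $y\ge1$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. A class $\mathcal H$ is *$K$-regular* if $|h|\le K$ for all $h\in\mathcal H$ and
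$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^r\xi_ih(s_i)\le K\sqrt r\qquad\text{for all $r$ and all }s_1,\dots,s_r .$$

**Theorem 4.2** (General Classes). *Let $K,A\ge1$. Let $\mathcal G$ be a countable class of measurable functions with values in $(0,A]$ such that $\Theta\circ\mathcal G$ is $K$-regular. For an i.i.d. sample $S$ from any distribution $P$, with probability at least $1-\delta$,*
$$|Pg-\hat P_Sg|\lesssim\Delta_S(g)\qquad\text{for all }g\in\mathcal G .$$

The proof is in Appendix A. The theorem covers any positive loss with $|\ell'|\lesssim\min\{1,\ell\}$ over a regular class of predictors, because $\Theta\circ\ell$ is then Lipschitz.

Smoothness alone would not suffice. Take the squared loss, zero labels, and inputs uniform on $\lceil2n/\log n\rceil$ basis vectors. The sample typically misses one of them. That vector is a unit-norm predictor with empirical risk zero and risk of order $\log n/n$.

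### 4.3. Lower Bounds

**Theorem 4.3** (Optimality for Networks). *Let $\phi$ be ReLU or LeakyReLU, let the depth be arbitrary, and suppose $M_1=M_2=M$ and $\lambda_{\rm com}\le1/2$. Let $p\in(0,1]$ satisfy*
$$\max\{6,2\log(1/p)\}\le BM\le\sqrt{np}.$$
*In sufficiently high dimension there are $\mathcal D_P,\mathcal D_U$ such that, for every $m$ and with probability at least $8/9$, some $2$-bounded pair satisfies*
$$\frac p6\le\hat L_P\le5p,\qquad |R_{\rm total}-\hat R_{\rm total}|\ge\frac{BM}{96}\sqrt{\frac pn}.$$
*The same holds with $(n,\hat L_P)$ and $(m,\hat L_U)$ exchanged.*

Thus each sample's contribution to (5) has the right order throughout this range. At the endpoint $p=(BM)^2/n$, the lower bound has order $K^2/n$. Tang et al. use $\lambda_{\rm com}=0.1$.

**Theorem 4.4** (Cost of Large Losses). *For every integer $J\ge2$ there are $n$, $K$, $A\le K$, $P$ and $\mathcal G$ as in Theorem 4.2, with $\kappa_n\asymp\log\log n\asymp J$, such that the following holds. With probability at least $3/4$ over a sample of size $n$, some $g\in\mathcal G$ satisfies*
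$$\hat P_Sg\le\frac{K^2}n,\qquad Pg\gtrsim\frac J{\log J}\cdot\frac{K^2}n .$$

Hence $\kappa_n$ cannot be replaced by $o(\kappa_n/\log\kappa_n)$ in Theorem 4.2. Both lower bounds are proved in Appendix C.

## 5. Conclusion

For bounded losses, the PUFE objective generalizes at an optimistic rate with no logarithm of the sample size, and this rate is optimal. For large losses, we have determined the extra factor for general classes up to $\log\log\log n$. We do not know whether Frobenius-bounded networks need that factor. Like the original theorem, our network bound does not cover biases or normalization layers.

## A. Generalization Analysis

### A.1. Standard Tools

For a bounded set $T\subset\mathbb R^n$, let $w(T)=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$ and $w_0(T)=w(T\cup\{0\})$. For nonempty $T$ we have $w_0(T)\le w(T)+\sup_{t\in T}\|t\|_2$.

**(T1) Sudakov–Fernique** (Adler & Taylor, 2007, Theorem 2.2.3). If two bounded separable Gaussian processes have the same mean function and $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, $w(\psi(T))\le Lw(T)$ for an $L$-Lipschitz $\psi$ applied coordinatewise.

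**(T2) Gaussian concentration** (Boucheron et al., 2013). If $F(\xi)$ is $L$-Lipschitz, then $\mathrm{Var}\,F\le L^2$ and $\Pr(F-\mathbb EF\ge y)\le e^{-y^2/2L^2}$ for $y\ge0$. Consequently $\mathbb E(F-\mathbb EF)_+\le L/2$, and $\Pr(F\le0)\ge e^{-H}$ implies $\mathbb EF\le L\sqrt{2H}$.

**(T3) Symmetrization and Bousquet's inequality** (Bousquet, 2002). For a countable bounded class $\mathcal U$ and an i.i.d. sample $S$ of size $n$, the variable $Z=\sup_{\chi\in\mathcal U}|P\chi-\hat P_S\chi|$ satisfies $\mathbb EZ\lesssim\mathbb Ew_0(\mathcal U|_S)/n$. If also $0\le\chi\le2$ and $P\chi\le p$ on $\mathcal U$, then $Z\lesssim\mathbb EZ+\sqrt{py/n}+y/n$ with probability at least $1-e^{-y}$.

### A.2. Locating the Large Coordinates

In this subsection, $T\subset\mathbb R^n$ is finite and nonempty, and
$$\mathbb E\max_{t\in T}\sum_{i\in I}\xi_it_i\le K\sqrt{|I|}\qquad\text{for all }I\subset[n].\tag{6}$$
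Subsets of $T$ inherit (6). Write $\#_V(t>a)=|\{i\in V:t_i>a\}|$.

**Lemma A.1.** *Let $a<b$, $v=2\pi K^2/(b-a)^2$, $k>0$, $N\ge1$ and $\eta\in(0,1]$. Suppose $|V|\le Nk$ and $\#_V(t>a)\le k$ for all $t\in T$. For every probability measure $\mu$ on $T$ there is $V'\subset V$ such that*
$$|V'|\le2k/\eta,\qquad\mu\{t:\#_{V\setminus V'}(t>b)\le4k\eta\}\ge(eN)^{-3v}.$$

*Proof.* Say that $U\subset T$ *shatters* $I\subset V$ if, for each $I'\subset I$, some $t\in U$ has $t_i>b$ on $I'$ and $t_i\le a$ on $I\setminus I'$. For such an $I$, center the coordinates at $(a+b)/2$ and match the signs of $\xi$ in (6). This gives $\frac{b-a}2\sqrt{2/\pi}\,|I|\le K\sqrt{|I|}$, so $|I|\le v$.

If $v<1$, no singleton is shattered. Fix any $t^0\in T$ and take $V'=\{i\in V:t^0_i>a\}$. No member of $T$ exceeds $b$ on $V\setminus V'$, and we are done.

Now let $v\ge1$. Put $z=v/k$, and let $Z(U)$ be the sum of $z^{|I|}$ over the sets $I$ shattered by $U$. Then $Z(\emptyset)=0$, while for $U\ne\emptyset$,
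$$1\le Z(U)\le\sum_{j\le v}\frac{(Nv)^j}{j!}\le(eN)^v .$$
Choose a nonempty $U$ maximizing $\sqrt{\mu(U)}/Z(U)$, and let $\nu=\mu(\cdot\mid U)$. Comparison with $T$ and with subsets of $U$ gives
$$\mu(U)\ge(eN)^{-2v},\qquad\sqrt{\nu(U')}\le Z(U')/Z(U)\quad\text{for }U'\subset U.\tag{7}$$

Fix $i\in V$, and let $U_0=\{t\in U:t_i\le a\}$ and $U_1=\{t\in U:t_i>b\}$. A set shattered by either of them omits $i$ and is shattered by $U$. If both shatter $I$, then $U$ shatters $I\cup\{i\}$. Therefore
$$Z(U_0)+Z(U_1)\le Z(U)+Z_i/z,$$
where $Z_i$ is the part of $Z(U)$ coming from sets that contain $i$. Since $\sqrt{\nu(U_0)}\ge1-\nu(t_i>a)$, (7) yields
$$\sqrt{\nu(t_i>b)}\le\nu(t_i>a)+\frac{Z_i}{zZ(U)} .$$
As $\sum_iZ_i\le vZ(U)$, summation gives $\sum_{i\in V}\sqrt{\nu(t_i>b)}\le k+v/z=2k$.

Take $V'=\{i\in V:\sqrt{\nu(t_i>b)}>\eta\}$. Then $|V'|\le2k/\eta$ and $\mathbb E_\nu\#_{V\setminus V'}(t>b)\le2k\eta$. By Markov's inequality, the required event has $\mu$-probability at least $\frac12(eN)^{-2v}\ge(eN)^{-3v}$. ∎

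Fix $\beta\ge3$, and let $k,\gamma>0$. We say that $T$ has *profile $(k,a,\gamma)$ on $V$* if
$$\#_V(t>a-j\gamma)\le ke^{\beta j}\qquad\text{for all $t\in T$ and all integers }j\ge0 .$$
Under this condition, the cost of locating the large coordinates does not depend on $|V|$.

**Lemma A.2.** *Suppose $T$ has profile $(k,a,\gamma)$ on $V$. For every probability measure $\mu$ on $T$ there is $V'\subset V$ such that*
$$|V'|\le256k,\qquad\mu\{t:\#_{V\setminus V'}(t>a+\gamma)\le k/16\}\ge\exp(-C\beta K^2/\gamma^2).$$

*Proof.* Set $b=a+\gamma$ and
$$a_j=b-2^j\gamma,\qquad k_j=ke^{\beta(2^j-1)},\qquad\eta_j=2^{-j-7}k/k_j .$$
The profile gives $\#_V(t>a_j)\le k_j$. Choose $J\ge0$ with $k_{J+1}\ge n$. We construct $V=V_{J+1}\supset V_J\supset\dots\supset V_0$ with $|V_j|\le2^{j+8}k_j^2/k$. This size bound holds for $j=J+1$.

At stage $j$, apply Lemma A.1 on $V_{j+1}$ with parameters $a_j,b,k_j,\eta_j$, and with $\mu$ conditioned on the events of the earlier stages. We may take $N_j=2^{j+9}e^{3\beta2^j}$, and we have $v_j=2\pi K^24^{-j}/\gamma^2$. The lemma returns $V_j$ of the required size. It also gives an event of conditional probability at least $(eN_j)^{-3v_j}$ on which
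$$\#_{V_{j+1}\setminus V_j}(t>b)\le2^{-j-5}k .$$
These counts sum to at most $k/16$, and
$$\sum_j3v_j\log(eN_j)\lesssim\frac{K^2}{\gamma^2}\sum_{j\ge0}4^{-j}\beta2^j\lesssim\frac{\beta K^2}{\gamma^2}.$$
Take $V'=V_0$. ∎

**Lemma A.3.** *Suppose $T$ has profile $(k,a,\gamma)$ on $[n]$. If $\psi:\mathbb R\to[0,1]$ is $L$-Lipschitz and vanishes on $(-\infty,a+2\gamma]$, then*
$$w(\psi(T))\lesssim K\big(L+\sqrt\beta/\gamma\big)\sqrt k .$$

*Proof.* Let $k_r=16^{-r}k$, $\gamma_r=2^{-r}\gamma$ and $a_r=a+2\gamma-2\gamma_r$, so that $a_{r+1}=a_r+\gamma_r$. Starting from $T_0=T$ and $V_0=[n]$, we construct nonempty sets $T_r$ with profile $(k_r,a_r,\gamma_r)$ on $V_r$. Put
$$F_r(\xi)=\max_{t\in T_r}\sum_{i\in V_r}\xi_i\psi(t_i).$$
Each sum has at most $k_r$ nonzero terms. Hence $F_r$ is $\sqrt{k_r}$-Lipschitz, and it vanishes once $k_r<1$.

Let $t^*(\xi)$ be the first maximizer in a fixed ordering of $T_r$. Apply Lemma A.2 to its law to obtain $V'\subset V_r$, and define
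$$V_{r+1}=V_r\setminus V',\qquad T_{r+1}=\{t\in T_r:\#_{V_{r+1}}(t>a_{r+1})\le k_{r+1}\}.$$
The new profile condition holds for $j=0$ by definition. For $j\ge1$ we have $a_{r+1}-j\gamma_{r+1}\ge a_r-(j-1)\gamma_r$. The relevant count is therefore at most $k_re^{\beta(j-1)}\le k_{r+1}e^{\beta j}$, because $e^\beta\ge16$.

Let $G_r=\max_{t\in T_r}\sum_{i\in V'}\xi_i\psi(t_i)$. By (T1) and (6), $\mathbb EG_r\le16LK\sqrt{k_r}$. The function $F_r-F_{r+1}-G_r$ is $3\sqrt{k_r}$-Lipschitz. It is nonpositive when $t^*\in T_{r+1}$, which has probability at least $\exp(-C\beta K^2/\gamma_r^2)$. By (T2),
$$\mathbb EF_r-\mathbb EF_{r+1}\lesssim K\big(L+\sqrt\beta/\gamma_r\big)\sqrt{k_r}\le2^{-r}K\big(L+\sqrt\beta/\gamma\big)\sqrt k .$$
Sum over $r$. ∎

Lemma A.3 extends to infinite $T$ by taking the supremum over finite subsets.

### A.3. Complexity of One Loss Level

Let $\mathcal G$ be as in Theorem 4.2, let $|S|=n$, and write $d=d_n$, $D=D_n$ and $\hat P=\hat P_S$. Regularity gives $e^{-K}\le g\le K+1$. Since $\Delta_S$ is nondecreasing in $A$, we may assume $A\le K+1$. Put $\Lambda=\min\{K,\log(en)\}\ge1$. For $u\le A$,
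$$d(u/2)\le4d(u),\qquad d(u)\ge\Lambda/9,\qquad d(u)\ge K^2/(1+u)^2.\tag{8}$$

For $u\in\{2^j:j\in\mathbb Z\}$, define a ramp and its envelope by
$$\rho_u(y)=\min\{1,(y/u-1)_+\},\qquad\omega_u=\sum_{j\ge0}16^{-j}\rho_{2^{-j}u}.$$
Then $y=\sum_uu\rho_u(y)$, $\rho_u\le\omega_u\le2$ and $\omega_{u/2}\le16\omega_u$. Keeping only the least $j$ with $2^{1-j}u\le\min\{y,u\}$ shows that
$$\omega_u(y)\ge\big(\min\{y,u\}/(4u)\big)^4.\tag{9}$$

**Lemma A.4.** *Fix $S=(s_1,\dots,s_n)$, a dyadic $u\le A$ and $k>0$. Let $\mathcal G'=\{g\in\mathcal G:\sum_i\omega_u(g(s_i))\le k\}$. For $\chi\in\{\rho_u,\omega_u\}$,*
$$w_0\big(\chi\circ\mathcal G'|_S\big)\lesssim\sqrt{d(u)k}.$$

*Proof.* We may assume $\mathcal G'\ne\emptyset$. The set $T=\Theta\circ\mathcal G'|_S$ satisfies (6). Take
$$\psi=\rho_u\circ\Theta^{-1},\qquad\gamma=(1+u)/8,\qquad a=\Theta(u)-2\gamma .$$
The function $\psi$ vanishes up to $a+2\gamma$. Since $\Theta'(y)=\max\{1,1/y\}$, its Lipschitz constant is at most $\min\{1/u,2\}\le3/(1+u)$.

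Next, $\Theta(u)-\Theta(u/2)\ge\max\{u/2,\log2\}\ge2\gamma$, so $a\ge\Theta(u/2)$. The function $\log\Theta^{-1}$ is increasing and 1-Lipschitz. Hence $\Theta(y)>a-j\gamma$ implies $y>(u/2)e^{-j\gamma}$, and (9) gives
$$\#_{[n]}(t>a-j\gamma)\le8^4k\,e^{(1+u)j/2}\qquad(t\in T).$$
If $8^4k<1$, then $\psi(T)=\{0\}$. Otherwise, since every count is also at most $n$, the set $T$ has profile $(8^4k,a,\gamma)$ with $\beta=3\min\{1+u,\log(en)\}$. Lemma A.3 gives $w(\psi(T))\lesssim\sqrt{d(u)k}$. Adjoining $0$ costs at most $64\sqrt k$, which (8) absorbs. This proves the claim for $\rho_u$.

For $\omega_u$, apply that claim at level $2^{-j}u$ with $16^jk$ in place of $k$. By subadditivity and (8), the width is at most
$$C\sum_{j\ge0}16^{-j}\sqrt{4^jd(u)\,16^jk}\lesssim\sqrt{d(u)k}.\qquad∎$$

### A.4. Proof of Theorem 4.2

**First branch.** The map $\Theta^{-1}$ is 1-Lipschitz, so $w_0(\mathcal G|_S)\le(K+A)\sqrt n\le3K\sqrt n$. Symmetrization and the bounded differences inequality give the first branch of (1) with probability at least $1-\delta/2$.

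**Localization.** Fix a dyadic $u\le A$ and $p>0$. For $\chi\in\{\rho_u,\omega_u\}$, let
$$Z_\chi=\sup\{|(P-\hat P)\chi(g)|:g\in\mathcal G,\ P\omega_u(g)\le p\},$$
with $\sup\emptyset=0$. Each $g$ in this supremum has $\hat P\omega_u(g)\le p+Z_{\omega_u}$. Lemma A.4, (T3) and Jensen's inequality give
$$\mathbb EZ_\chi\lesssim\sqrt{d(u)(p+\mathbb EZ_{\omega_u})/n}.$$
Solving first for $\chi=\omega_u$ yields $\mathbb EZ_\chi\lesssim\sqrt{d(u)p/n}+d(u)/n$ for both choices of $\chi$. Apply (T3) with $y=x+C_1d(u)$, where $C_1$ is an absolute constant chosen below. Outside an event of probability $2e^{-x-C_1d(u)}$,
$$Z_{\rho_u}+Z_{\omega_u}\lesssim\sqrt{D(u)p/n}+D(u)/n.\tag{10}$$

**Union bound.** Only levels $e^{-K}/2<u\le A$ matter, since at the others $\rho_u(g)$ is identically $0$ or $1$. At these levels, (9) gives $P\omega_u(g)\ge e^{-CK}$. Let $p$ run through $2,1,\frac12,\dots$, stopping at the first value below $\max\{e^{-CK},1/n\}$. This grid has $O(\Lambda)$ points. For every $g$ it contains a $p$ with
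$$P\omega_u(g)\le p\le2P\omega_u(g)+1/n .$$
By (8), the total failure probability in (10) is at most
$$Ce^{-x}\,\Lambda e^{-C_1\Lambda/18}\sum_u\exp\Big(-\frac{C_1K^2}{2(1+u)^2}\Big).$$
There are $O(K)$ levels $u\le1$, each contributing at most $e^{-C_1K^2/8}$ to the sum. A level $u>1$ contributes at most $e^{-C_1(K/u)^2/8}$, and the numbers $K/u\ge1/2$ form a geometric progression. The sum is thus $O(1)$ for $C_1\ge1$. For large $C_1$, the failure probability is at most $e^{-x}=\delta/2$.

On the remaining event, for all $g$, all these levels and both choices of $\chi$,
$$|(P-\hat P)\chi(g)|\lesssim\sqrt{D(u)P\omega_u(g)/n}+D(u)/n .$$
Here $D(u)\ge1/9$ absorbs the grid error $1/n$. The case $\chi=\omega_u$ implies $P\omega_u(g)\le2\hat P\omega_u(g)+CD(u)/n$. We may therefore replace $P$ by $\hat P$ on the right.

**Summation.** Since $g=\sum_uu\rho_u(g)$,
$$|(P-\hat P)g|\lesssim\frac1{\sqrt n}\sum_uu\sqrt{D(u)\hat P\omega_u(g)}+\frac1n\sum_{u\le A}uD(u).$$
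Expand $\omega_u$ and use the monotonicity of $D$ to get
$$\sum_uu\sqrt{D(u)\hat P\omega_u(g)}\le\sum_{j\ge0}4^{-j}\sum_uu\sqrt{D(2^{-j}u)\hat P\rho_{2^{-j}u}(g)}\le2\sum_uu\sqrt{D(u)\hat P(g>u)} .$$
Every nonincreasing $F$ satisfies $uF(u)\le2\int_{u/2}^uF$. Applying this to both sums, and using $\int_0^AD\le n\varepsilon_n$, gives the second branch of (1). ∎

## B. Application to the Dual-Head Classifier

### B.1. Regularity of the Networks

Theorem 4.2 takes a global complexity bound as input. The bound of Golowich et al. would serve, at the cost of a factor $\sqrt l$ in $K$. For monotone activations, a direct argument avoids that factor.

**Lemma B.1.** *For the networks of Section 3.1 with norm product $M$, and any $s_1,\dots,s_r$ of norm at most $B$,*
$$\mathbb E\sup_f\sum_i\xi_if(s_i)\le(\sqrt{2l\log2}+1)BM\sqrt r .$$
*If $\phi$ is monotone, the left side is also at most $26BM\sqrt r$.*

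*Proof.* With random signs in place of the $\xi_i$, the first inequality is Theorem 1 of Golowich et al. (2018). Repeat each point $N$ times, divide by $\sqrt N$, and let $N\to\infty$. The central limit theorem and Fatou's lemma give the Gaussian version.

Now let $\phi$ be monotone. By homogeneity, assume that every layer has norm at most $1$ and that $\sum_i\|s_i\|^2\le1$. The set $T_0=\{(\langle\theta,s_i\rangle)_i:\|\theta\|\le1\}$ lies in the unit ball, and $w(T_0)\le1$.

*Reduction to nonnegative vectors.* Let $\mathcal Q\subset\mathbb R^r\times\mathbb R$ be the smallest convex set that contains the *base pairs* $(t_+,1)$, $t\in T_0$, and is closed under the *cuts*
$$(p,b),(p',b')\ \mapsto\ \big((p-\gamma p')_+,\ b+\gamma b'\big),\qquad\gamma\ge0 .$$
All its members have $p\ge0$, $\|p\|_2\le1$ and $b\ge1$. The set $\mathcal P=\{p/b:(p,b)\in\mathcal Q\}$ is convex and contains $0$.

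Each element of $\mathcal C=\mathrm{conv}(\mathcal P\cup-\mathcal P)$ has the form $\lambda p/b-(1-\lambda)p'/b'$. Its positive part lies in $\mathcal P$. This is trivial for $\lambda=0$, and otherwise follows from the cut with $\gamma=(1-\lambda)b/(\lambda b')$. A monotone $\phi(t)$ is an absolutely convex combination of $t$, $t_+$ and $(-t)_+$, so $\phi(2\mathcal C)\subset2\mathcal C$. Also $T_0\subset2\mathcal C$, since $t=t_+-(-t)_+$. For a matrix $W$ with nonzero rows $W_j$,
$$\langle\theta,\phi(Wz)\rangle=\sum_j\theta_j\|W_j\|\,\phi\big(\langle W_j/\|W_j\|,z\rangle\big),\qquad\sum_j|\theta_j|\|W_j\|\le\|\theta\|\|W\|_F .$$
By induction on the depth, every network has its value vector in $2\mathcal C$. As $w(2\mathcal C)\le4w(\mathcal P)$, it remains to prove $w(\mathcal P)\le13/2$. It is enough to treat finitely many pairs.

*Bounding the width.* Place the given pairs in a finite list that starts with $(0,1)$, in which each entry is a base pair, a convex combination of earlier entries, or a cut of two earlier entries. For each cut with parameter $\gamma$, adjoin the cuts of the same two entries with parameters in $[0,\gamma]$. Call the resulting compact set $\mathcal Q_0$, and let
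$$X_c(\xi)=\max_{(p,b)\in\mathcal Q_0}\big(\langle\xi,p\rangle-cb\big).$$
This function is 1-Lipschitz in $\xi$. For $c\ge0$, the continuous function $c\mapsto\mathbb EX_c+c/2$ is nonnegative at $0$ and at most $\mathbb EX_0-c/2$. Fix a zero $c\ge0$ and write $X=X_c$, so that $\mathbb EX=-c/2$.

For $h>0$, define
$$Y_h=\max_{(p,b),(p',b')\in\mathcal Q_0}\big[\langle\xi,(p-hp')_+\rangle-c(b+hb')\big].$$
By (T1), $\mathbb EY_h\le\mathbb E[X(\xi)+hX(-\xi)]=(1+h)\mathbb EX$. Taking $(p',b')=(0,1)$ shows that $Y_h\ge X-ch$.

Let $E$ be the event that a base pair in the list attains $X$. Off $E$, the maximum is attained at a cut with parameter $\gamma>0$. Indeed, the earliest maximizing entry of the list, if there is one, cannot be a convex combination of earlier entries or a cut with parameter zero. Since $p'\ge0$,
$$(p-\gamma p')_+=\big((p-(\gamma-h)p')_+-hp'\big)_+\qquad(0<h\le\gamma).$$
Thus, off $E$, we have $Y_h\ge X$ for all small $h$. Fatou's lemma gives
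$$-c/2=\mathbb EX\ge\liminf_{h\downarrow0}\mathbb E(Y_h-X)/h\ge-c\Pr(E),$$
so $c\Pr(E)\ge c/2$.

On $E$, we have $c/2+(X-\mathbb EX)=X+c\le\sup_{t\in T_0}\langle\xi,t_+\rangle$. This supremum is nonnegative and has mean at most $1$. By (T2),
$$c/4\le(c/2)\Pr(E)\le1+\mathbb E(\mathbb EX-X)_+\le3/2,$$
and hence $c\le6$. Finally, $\langle\xi,p/b\rangle\le c+X_+$ on $\mathcal Q_0$, and $\mathbb EX_+\le\mathbb E(X-\mathbb EX)_+\le1/2$. ∎

### B.2. Proof of Theorem 4.1

Let $\tau_k=1-\sigma_k$. We use five functions on each sample:
$$S_P:\ \ l_p,\ \tau_2,\ \tau_1^2,\ \tau_2^2,\ \tau_1\tau_2;\qquad\qquad S_U:\ \ l_u,\ \sigma_2,\ \sigma_1^2,\ \sigma_2^2,\ \sigma_1\sigma_2 .$$
Each is a positive function $G(f_1,f_2)$ with $|\partial_kG|\le2\min\{1,G\}$. For the monomials this is immediate. For the two losses, with $q=\sigma_1\sigma_2$,
$$|\partial_kl_p|=\tau_k\le\min\{1,l_p\},\qquad|\partial_kl_u|=\frac{q\tau_k}{1-q}\le q\le\min\{1,l_u\}.$$

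Hence $\Theta\circ G$ has partial derivatives bounded by $2$. Also $|\Theta(G(0,0))|\le2$, so $|\Theta(G(f_1,f_2))|\le2K$. By (T1), with an independent copy $\xi'$ of $\xi$, and by Lemma B.1,
$$\mathbb E\sup_{f_1,f_2}\sum_{i\le r}\xi_i\Theta\big(G(f_1(s_i),f_2(s_i))\big)\le2\sqrt2\,\mathbb E\sup_{f_1,f_2}\sum_{i\le r}\big[\xi_if_1(s_i)+\xi_i'f_2(s_i)\big]\lesssim K\sqrt r .$$
Restrict to $A$-bounded pairs and to the relevant support. Each of the ten classes is separable in the supremum norm, takes values in $(0,A]$, and is $CK$-regular after composition with $\Theta$. Apply Theorem 4.2 with confidence $\delta/10$ to a countable dense subclass of each. The conclusion extends to the whole class, because both sides are continuous in $g$. Replacing $K$ by $CK$ and $\delta$ by $\delta/10$ changes (1) by a constant factor only.

The five functions on $S_P$ are at most $g_P$. Those on $S_U$ are at most $g_U$, except for
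$$\sigma_1^2\le l_{\rm coord}+2\sigma_1\sigma_2\le(2/\alpha)g_U .$$
By (2), the deviations are $O(\Delta_{S_P}(g_P))$ and $O(\Delta_{S_U}(g_U))$, with an extra factor $1/\alpha$ for $\sigma_1^2$.

Expand $l_{\rm coord}$ as $(\tau_1-\tau_2)^2$ on $S_P$ and as $(\sigma_1-\sigma_2)^2$ on $S_U$. The weight $\alpha$ in $R_{\rm total}$ cancels the extra factor. For the geometric regularizer, use
$$\mathbb E_P\sigma_2=1-\mathbb E_P\tau_2,\qquad\mathrm{Var}_P\,\sigma_2=\mathbb E_P\tau_2^2-(\mathbb E_P\tau_2)^2,$$
together with $|a^2-b^2|\le2|a-b|$ on $[0,1]$. Adding the terms proves (4). Since $g_P\le A$ and $g_U\le A+2\le3A$, (3) gives (5). ∎

## C. Proofs of the Lower Bounds

### C.1. Proof of Theorem 4.3

Let $\mathcal D_U$ be the point mass at $0$. Let $\mathcal D_P$ give mass $1-p$ to $Be_0$ and mass $p/d$ to each of $Be_1,\dots,Be_d$, which we call the rare points. Since $np\ge36$, Chebyshev's inequality shows that the number of rare sample points lies in $[np/2,3np/2]$ with probability at least $8/9$. We work on this event.

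Let $I$ index the rare points that occur in the sample, and put
$$\eta=\frac{BM}{2\sqrt{np}}\le\frac12,\qquad\theta_0=\log(1/p)\,e_0,\qquad\theta_1=\theta_0+\eta\sum_{j\in I}e_j .$$
Both vectors have norm at most $BM$. The functions $\langle\theta_i,s\rangle/B$ are nonnegative on both supports, so admissible width-one networks of any depth realize them there. Use each function for both heads. The two resulting pairs are $2$-bounded and have $l_{\rm coord}=0$. The loss $l_p$ is at most $2p$ at $Be_0$ and lies in $[1/3,2]$ at rare points. Hence $p/6\le\hat L_P\le5p$.

Passing from $\theta_0$ to $\theta_1$ lowers $l_p$ by at least $\eta/6$ at every rare sample point. It does not increase the empirical geometric regularizer. Indeed, it lowers $\tau_2$, and the derivative of the regularizer in $\tau_2(s_i)$ is
$$\frac{1+2\lambda_{\rm com}\big(\tau_2(s_i)-\hat P_{S_P}\tau_2\big)}n\ge0 .$$
So $\hat R_{\rm total}$ drops by at least $p\eta/12$.

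The two functions differ on a set of mass at most $n/d$, and all integrands are bounded. For large $d$, their population risks therefore differ by at most $p\eta/24$. One of the two pairs has a gap of at least $p\eta/48=BM\sqrt{p/n}/96$.

For the unlabeled sample, exchange the two distributions and negate the outputs. Then $g_U\le2p$ at $Be_0$ and $g_U\in[1/3,1]$ at rare points. For $f_1=f_2=f\in[-1/2,0]$, the derivative of $l_u$ in $f$ is $2\sigma_2^2/(1+\sigma_2)\ge1/6$. The geometric term is also increasing in $f$. The same calculation applies. ∎

### C.2. Proof of Theorem 4.4

**Construction.** Let $u_j=2^j$. Build a tree whose root is a *node* of level $J$. A node of level $j\ge1$ has $\lceil e^{3u_j}\rceil$ *options* of level $j$. If $j\ge2$, each option carries four nodes of level $j-1$.

Give each option of level $j$ weight $u_j$. The total weight below a node of level $j$ satisfies $m_j=\lceil e^{3u_j}\rceil(u_j+4m_{j-1})$ with $m_0=0$, so $m_j\le e^{8u_j}$ by induction. Let $n=\lceil e^{8u_J}\rceil$. The distribution $P$ gives mass $u_j/n$ to each option of level $j$, and the remaining mass to an extra point $*$.

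A hypothesis $h$ is specified as follows. The root is active, each active node selects at most one option, and the nodes carried by selected options are active. Its values are:

- $h(o)=u_j$ at a selected option of level $j$;
- $h(o)=-9u_j$ at any other option, where $j$ is the level of the nearest active node above $o$;
- $h(*)=-9u_J$.

Let $\mathcal G$ consist of the functions $\Theta^{-1}\circ h$, and let $A=1+2^J$. Then $\kappa_n\asymp\log\log n\asymp J$.

**Regularity.** Fix $s_1,\dots,s_r$. For a node or option $I$, let $r_I$ count the points in its subtree. For a node $I$, let $W_I$ be the maximum of $\sum\xi_ih(s_i)$, summed over that subtree, among hypotheses in which $I$ is active. We prove by induction that
$$\mathbb EW_I\le c_ju_j\sqrt{r_I}\ \text{ at level }j,\qquad c_j=C_2\sqrt{\log J}+j/J,$$
where $C_2$ is a large absolute constant. We may assume $r_I>0$.

Adding $9u_j$ to $h$ on the subtree does not change $\mathbb EW_I$. After this shift, $W_I$ becomes $\max\{0,\max_oV_o\}$, where $V_o$ is the maximum over hypotheses that select $o$. The variable $V_o$ is $10u_j\sqrt{r_o}$-Lipschitz in $\xi$. Its mean is $\sum_{I'}\mathbb EW_{I'}$, summed over the nodes carried by $o$. By induction and Cauchy–Schwarz, this mean is at most $cu_j\sqrt{r_o}$ with $c=c_{j-1}$. For $j=1$ it is zero.

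Discard the options with $r_o=0$, and put
$$q_o=r_o/r_I,\qquad\zeta_o=\frac{V_o-\mathbb EV_o}{u_j\sqrt{r_o}},\qquad\Xi=\Big(\sum_oq_o\zeta_o^2\Big)^{1/2}.$$
By (T2) and convexity, $\mathbb E\Xi\le10$ and $\mathbb Ee^{\Xi^2/C}\le2$. Moreover,
$$\frac{\mathbb EW_I}{u_j\sqrt{r_I}}\le\mathbb E\max\big\{0,\ \max_o\sqrt{q_o}(c+\zeta_o)\big\}.$$
If all $q_o\le3/4$, the right side is at most $0.87c+10\le c$. Otherwise one option has $q_o>3/4$. Its term is at least $0.86c-\Xi$, while all other terms, including $0$, are at most $c/2+\Xi$. The right side is then at most
$$c+\mathbb E(2\Xi-c/3)_+\le c+Ce^{-c^2/C}\le c+1/J .$$
This completes the induction. The point $*$ contributes mean zero, so $\Theta\circ\mathcal G$ is $K$-regular with $K=C2^J\sqrt{\log J}\ge9\cdot2^J$.

**Sampling.** Extend $S$ to an infinite i.i.d. sequence. Let $\tilde S$ be its initial segment of independent Poisson length with mean $2n$. Then $\tilde S$ contains $S$ with probability at least $1-2/n$. The counts of the options in $\tilde S$ are independent Poisson variables, with mean $2u_j$ at level $j$.

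From the root downwards, let each active node select its first option that is absent from $\tilde S$, if there is one. Call the resulting function $g$. Whether a node is active is independent of the counts in its subtree. An active node of level $j$ fails to select with probability at most $\exp(-e^{u_j})$, and these numbers sum to less than $0.001$.

Let $Y$ be the sum of the squared weights of the selected options. Level $j$ has at most $4^{J-j}$ selected options, and at least $0.999\cdot4^{J-j}$ in expectation. Hence $Y\le J4^J$ and $\mathbb EY\ge0.999J4^J$. With probability at least $0.998$,
$$nPg\ge Y\ge J4^J/2 .$$

No selected option occurs in $\tilde S$. The expected total loss on $\tilde S$ is therefore at most
$$\sum_{j=1}^J4^{J-j}\cdot2e^{8u_j}e^{-9u_j}+2ne^{-9u_J}\le4^J/10 .$$
By Markov's inequality, this total is at most $4^J$ with probability at least $0.9$. With probability at least $3/4$, all three events hold, and then
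$$\hat P_Sg\le\frac{4^J}n\le\frac{K^2}n,\qquad Pg\ge\frac{J4^J}{2n}\gtrsim\frac J{\log J}\cdot\frac{K^2}n.\qquad∎$$
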